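\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}^o}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Simple Proof of the Polynomial Bound for Yang's Interior-Point
Algorithm for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A primal-dual interior-point algorithm must choose a centering parameter and a
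step size in each iteration. Yang proposed to choose them together from the roots
of two quartic polynomials, and obtained an
$\mathcal{O}(\sqrt{n}\log(1/\epsilon))$ iteration bound from a KKT analysis and a
comparison with the short-step algorithm. In this paper, we give a short proof
that needs neither. It rests on the observation that one of the quartics is the
numerator of the derivative of the gap reduction. For every neighborhood radius
$\theta\in(0,1)$, we show that each iteration multiplies the duality gap by at
most $1-\min\{\theta,1-\theta\}/\sqrt{n}$. This gives Yang's constant at
$\theta=0.4$. It also covers the implemented value $\theta=0.99$, where the
short step used in the original comparison can leave the neighborhood.
\end{abstract}

\noindent{\bf Keywords:} linear programming, path-following method, iteration
complexity.

\section{Introduction}

Path-following methods for linear programming have a well-developed theory
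\cite{wright97,rtv97}. The short-step algorithms of Kojima, Mizuno, and Yoshise
\cite{kmy89} and of Monteiro and Adler \cite{ma89} need
$\mathcal{O}(\sqrt{n}\log(1/\epsilon))$ iterations, but they fix the centering
parameter $\sigma$ in advance and are slow in practice. Largest-step algorithms
\cite{mcshane94,gb97} keep the step size $\alpha=1$ and reduce $\sigma$ as far as
a neighborhood of the central path permits. Yang \cite{yang13} treats both
$\sigma$ and $\alpha$ as variables, and minimizes the next duality gap under a
condition that keeps the iterate in a neighborhood of radius $\theta\in(0,1)$.
His main result \cite[Theorem 3.1]{yang13} is that this algorithm converges with
the short-step bound. The joint selection was later used in infeasible algorithms
as well \cite{yang16}.

The only proof of this theorem known to us is the original one, which has three
parts. It first derives explicit formulas for the search direction from a
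null-space basis. It then solves the selection problem through KKT conditions,
with five multipliers, six claims, and two cases. Finally, it quotes the
short-step analysis in \cite[Chapter 5]{wright97} to say that
$\sigma=1-0.4/\sqrt{n}$, $\alpha=1$ is one of the available choices. This pair is
tuned to $\theta=0.4$, and it need not be available for other radii (see
Section~\ref{sec:example}).

In this paper, we prove the theorem for all $\theta\in(0,1)$ from three short
lemmas. No formula for the direction is needed. The KKT analysis is replaced by
one derivative of a function of one variable (Lemma~\ref{lem:select}), and the
short-step theory is replaced by one estimate for an explicit pair
$(\sigma,\alpha)$ (Lemma~\ref{lem:pair}).

We prove everything that we use, but several ingredients are borrowed. The
algorithm, its two quartics, and condition (\ref{adm}) are Yang's. The identities
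and the triangle inequality in Lemma~\ref{lem:step} are standard
\cite{wright97,yang13}. The sign argument in that lemma is given for full steps
by Mehlhorn and Saxena \cite[Claim 5]{ms15}. In Lemma~\ref{lem:pair}, the value of
$\sigma$ is the usual short-step one, the use of the $1$-norm without scaled
variables is close to an argument of Karrenbauer \cite[Section 3]{ms15}, and the
orthogonal splitting is the one used for barrier updates in \cite{rtv97}. Our
contribution is the proof of Lemma~\ref{lem:select} and the comparison with a
damped step that works for every radius.

Section 2 sets up the problem. Section 3 contains the algorithm and the whole
proof. Section 4, on which the proof does not depend, examines the radius used in
Yang's implementation. Section 5 concludes.

\section{Problem Descriptions}

Given $\A\in\RR^{m\times n}$, $\bb\in\RR^m$, and $\cc\in\RR^n$, we study the
linear program
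\begin{equation}
\min\ \cc^{\T}\x \quad\mbox{subject to}\quad \A\x=\bb,\quad \x\ge 0,
\label{LP}
\end{equation}
together with its dual
\begin{equation}
\max\ \bb^{\T}\y \quad\mbox{subject to}\quad \A^{\T}\y+\s=\cc,\quad \s\ge 0.
\label{DP}
\end{equation}
We write $\e$ for the all-ones vector, $\circ$ for the componentwise product, and
$\|\cdot\|$ for the Euclidean norm. As in \cite{yang13}, we call
$\mu=\x^{\T}\s/n$ the duality gap. A feasible point $(\x,\y,\s)$ satisfies
$\cc^{\T}\x-\bb^{\T}\y=n\mu\ge 0$, so it is optimal if $\mu=0$. For a fixed
$\theta\in(0,1)$, the neighborhood of the central path is
\[
\F(\theta)=\{(\x,\y,\s):\ \A\x=\bb,\ \A^{\T}\y+\s=\cc,\ (\x,\s)>0,\
\|\x\circ\s-\mu\e\|\le\theta\mu\}.
\]
The last condition implies $x_is_i\ge(1-\theta)\mu$ for all $i$. Our assumptions
are those of \cite{yang13}.

\medskip
\noindent{\bf Assumptions:}
\begin{itemize}
\item[1.] The rows of $\A$ are linearly independent.
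\item[2.] A starting point $(\x^0,\y^0,\s^0)\in\F(\theta)$ is given.
\end{itemize}

\section{Line-Search Algorithm for Linear Programming}

Fix $(\x,\y,\s)\in\F(\theta)$. For $\sigma,\alpha\in[0,1]$, the next point is
\begin{equation}
(\x^+,\y^+,\s^+)=(\x,\y,\s)-\alpha(\dot{\x},\dot{\y},\dot{\s}),
\label{update}
\end{equation}
where the direction, which depends on $\sigma$, solves
\begin{equation}
\A\dot{\x}=0,\qquad \A^{\T}\dot{\y}+\dot{\s}=0,\qquad
\s\circ\dot{\x}+\x\circ\dot{\s}=\x\circ\s-\sigma\mu\e.
\label{newton}
\end{equation}
The first two equations give $\dot{\x}^{\T}\dot{\s}=0$. The square system
(\ref{newton}) is nonsingular: with a zero right-hand side,
$0=\dot{\x}^{\T}\dot{\s}=-\sum_i s_i\dot{x}_i^2/x_i$ forces $\dot{\x}=0$, and then
$\dot{\s}=0$ and $\dot{\y}=0$. The direction is therefore affine in $\sigma$, and
we may define $\w$, $h$, and $a_0,\ldots,a_4$ by
\begin{equation}
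\w(\sigma)=\dot{\x}\circ\dot{\s},\qquad
h(\sigma)=\|\w(\sigma)\|^2=a_4\sigma^4-a_3\sigma^3+a_2\sigma^2-a_1\sigma+a_0.
\label{h}
\end{equation}
We call $(\sigma,\alpha)\in[0,1]^2$ \emph{admissible} if it meets Yang's condition
\begin{equation}
\alpha\|\w(\sigma)\|\le\theta\sigma\mu,
\label{adm}
\end{equation}
and we call $\alpha(1-\sigma)$ its \emph{gain}. The first lemma explains these
names.

\begin{lemma}\label{lem:step}
If $(\sigma,\alpha)$ is admissible, then the point (\ref{update}) is feasible and
has duality gap $\mu^+=(1-\alpha(1-\sigma))\mu$. If $\mu^+>0$, it lies in
$\F(\theta)$.
\end{lemma}
\begin{proof}
By (\ref{newton}), the equality constraints are preserved and
\begin{equation}
\x^+\circ\s^+=(1-\alpha)\,\x\circ\s+\alpha\sigma\mu\e+\alpha^2\w(\sigma).
\label{product}
\end{equation}
The components of $\w(\sigma)$ sum to zero, so averaging gives the formula for
$\mu^+$. Then (\ref{adm}) gives
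\[
\|\x^+\circ\s^+-\mu^+\e\|
=\|(1-\alpha)(\x\circ\s-\mu\e)+\alpha^2\w(\sigma)\|
\le(1-\alpha)\theta\mu+\alpha\theta\sigma\mu=\theta\mu^+ .
\]
Hence the product of the numbers $s_ix_i^+$ and $x_is_i^+$ is at least
$x_is_i(1-\theta)\mu^+\ge0$. By (\ref{newton}), their sum is
$(2-\alpha)x_is_i+\alpha\sigma\mu>0$. So both are nonnegative, and both are
positive if $\mu^+>0$.
\end{proof}

Next we exhibit one admissible pair with a gain of order $1/\sqrt{n}$.

\begin{lemma}\label{lem:pair}
The pair $\sigma=1-\theta/\sqrt{n}$, $\alpha=\min\{1,(1-\theta)/\theta\}$, whose
gain is $\min\{\theta,1-\theta\}/\sqrt{n}$, is admissible.
\end{lemma}
\begin{proof}
For any $\sigma$, using $\dot{\x}^{\T}\dot{\s}=0$ to complete the squares, we have
\[
2\|\w(\sigma)\|\le 2\sum_i|\dot{x}_i\dot{s}_i|
\le\sum_i\frac{(s_i\dot{x}_i)^2+(x_i\dot{s}_i)^2}{x_is_i}
=\sum_i\frac{(s_i\dot{x}_i+x_i\dot{s}_i)^2}{x_is_i}.
\]
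Substitute $s_i\dot{x}_i+x_i\dot{s}_i=(1-\sigma)x_is_i+\sigma(x_is_i-\mu)$. The
cross terms cancel because $\sum_i(x_is_i-\mu)=0$, which leaves
\begin{equation}
2\|\w(\sigma)\|\le n(1-\sigma)^2\mu+\sigma^2\sum_i\frac{(x_is_i-\mu)^2}{x_is_i}
\le n(1-\sigma)^2\mu+\frac{\sigma^2\theta^2\mu}{1-\theta}.
\label{estimate}
\end{equation}
For our $\sigma$, we have $n(1-\sigma)^2=\theta^2$ and $1-\theta\le\sigma\le1$, so
each of the last two terms is at most $\sigma\theta^2\mu/(1-\theta)$. Thus
$\frac{1-\theta}{\theta}\|\w(\sigma)\|\le\theta\sigma\mu$.
\end{proof}

The algorithm inspects only a few admissible pairs. To list them, suppose
$a_0>0$, put $\rho(\sigma)=\theta\mu\sigma/\sqrt{h(\sigma)}$ wherever
$h(\sigma)>0$, and take Yang's two polynomials
\begin{align*}
f(\sigma)&=h(\sigma)-\theta^2\mu^2\sigma^2,\\
g(\sigma)&=(2a_4-a_3)\sigma^4+(2a_2-a_3)\sigma^3-3a_1\sigma^2
+(4a_0+a_1)\sigma-2a_0
\end{align*}
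(the first is written $f(\sigma,1)$ in \cite{yang13}). Neither vanishes at $0$, so
each has finitely many roots. The \emph{candidates} are
\begin{itemize}
\item[(a)] the pair $(\sigma,1)$, where $\sigma$ is the smallest root of $f$ in
$(0,1)$, if there is one;
\item[(b)] the pairs $(\sigma,\rho(\sigma))$, where $\sigma$ is a root of $g$ in
$(0,1)$ at which $\rho$ is defined and less than $1$.
\end{itemize}
Every candidate satisfies (\ref{adm}) with equality. The key identity is
\[
g(\sigma)=\sigma(1-\sigma)h'(\sigma)-2(1-2\sigma)h(\sigma).
\]
To check it, note that a monomial $\sigma^j$ in $h$ contributes
$(j-2)\sigma^j+(4-j)\sigma^{j+1}$ to the right-hand side. It follows that
$\phi(\sigma)=(1-\sigma)\rho(\sigma)$, the gain of $(\sigma,\rho(\sigma))$, has
the derivative
\begin{equation}
\phi'(\sigma)=-\frac{\theta\mu\,g(\sigma)}{2\,h(\sigma)^{3/2}}.
\label{derivative}
\end{equation}

\begin{lemma}\label{lem:select}
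Let $a_0>0$, and let $(\hat\sigma,\hat\alpha)$ be admissible with gain $\delta>0$.
Then some candidate has gain at least $\delta$.
\end{lemma}
\begin{proof}
Let $\bar\sigma$ be the smallest root of $f$ in $(0,1)$, or $\bar\sigma=1$ if
there is none. If $\bar\sigma\le\hat\sigma$, then $1-\bar\sigma\ge\delta>0$, so
candidate (a) exists and suffices.

Suppose $\hat\sigma<\bar\sigma$. Since $f(0)=a_0>0$, we have $f>0$ on
$[0,\bar\sigma)$. Hence $h>0$ on $[0,\bar\sigma]$ and $\rho<1$ on
$[0,\bar\sigma)$. Let $\sigma^*$ maximize $\phi$ on $[0,\bar\sigma]$. By
(\ref{adm}), $\hat\alpha\le\rho(\hat\sigma)$, so
\[
\phi(\sigma^*)\ge\phi(\hat\sigma)\ge\delta>0,
\]
and in particular $0<\sigma^*<1$. If $\sigma^*=\bar\sigma$, then
$(\sigma^*,\rho(\sigma^*))$ is candidate (a). Otherwise $\phi'(\sigma^*)=0$, and
by (\ref{derivative}) this pair is a candidate of type (b).
\end{proof}

In this terminology, \cite[Algorithm 3.1]{yang13} reads as follows.

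\begin{algorithm}[Yang]\label{alg}{\ }\\
Input: $\A$, $\bb$, $\cc$, $\theta\in(0,1)$, and $(\x^0,\y^0,\s^0)\in\F(\theta)$.\\
{\bf for} $k=0,1,2,\ldots$
\begin{itemize}
\setlength{\itemindent}{2.8em}
\item[Step 1:] At $(\x^k,\y^k,\s^k)$, with duality gap $\mu_k$, solve
(\ref{newton}) as a function of $\sigma$ and form the coefficients in (\ref{h}).
\item[Step 2:] If $a_0=0$, take $(\sigma,\alpha)=(0,1)$. Otherwise take a
candidate that gives the smallest new duality gap, that is, the largest gain.
\item[Step 3:] Define $(\x^{k+1},\y^{k+1},\s^{k+1})$ by (\ref{update}). Stop if
$\mu_{k+1}=0$.
\end{itemize}
{\bf end (for)}
\end{algorithm}

\begin{remark}
In \cite{yang13}, Step 1 is carried out by explicit formulas. Since the solution
of (\ref{newton}) is unique, the iterates do not depend on how it is computed. As
in that paper, the arithmetic is taken to be exact.
\end{remark}

The three lemmas now give the main theorem, with an explicit constant.

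\begin{theorem}\label{main}
Let $\theta\in(0,1)$ and $\delta=\min\{\theta,1-\theta\}/\sqrt{n}$.
Algorithm~\ref{alg} is well defined, its iterates are feasible, and
$\mu_{k+1}\le(1-\delta)\mu_k$ in every iteration. For $\epsilon\in(0,1)$, it
reaches $\mu_k\le\epsilon\mu_0$ within
\[
\left\lceil\frac{\sqrt{n}}{\min\{\theta,1-\theta\}}\log\frac1\epsilon\right\rceil
\]
iterations, which is $\mathcal{O}(\sqrt{n}\log(1/\epsilon))$ for fixed $\theta$.
Either it stops at an optimal solution of (\ref{LP}) and (\ref{DP}), or its
iterates are bounded and all their limit points are optimal.
\end{theorem}
\begin{proof}
Let the current iterate be in $\F(\theta)$. If $a_0=0$, then $\w(0)=0$, so $(0,1)$
is admissible with gain $1$, and the next iterate is optimal by
Lemma~\ref{lem:step}. If $a_0>0$, Lemmas~\ref{lem:pair} and~\ref{lem:select} show
that Step 2 finds a candidate with gain at least $\delta$. This gain is less than
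$1$ because $\sigma>0$. By Lemma~\ref{lem:step}, the next iterate is in
$\F(\theta)$ and $\mu_{k+1}\le(1-\delta)\mu_k$. Induction gives
$\mu_k\le\exp(-k\delta)\mu_0$, and the iteration bound follows.

Finally, feasibility gives $(\x^k-\x^0)^{\T}(\s^k-\s^0)=0$, that is,
\[
(\s^0)^{\T}\x^k+(\x^0)^{\T}\s^k=n(\mu_k+\mu_0)\le2n\mu_0 .
\]
Since $(\x^0,\s^0)>0$, this bounds $\x^k$ and $\s^k$, and hence $\y^k$ by
Assumption 1. If the algorithm does not stop, every limit point is feasible with
zero gap, so it is optimal.
\end{proof}

\section{Implementation and numerical example}

\subsection{The implemented radius}

For $\theta=0.4$, Theorem~\ref{main} gives the factor $1-0.4/\sqrt{n}$ stated in
\cite[Remark 3.2]{yang13}. Yang's code uses $\theta=0.99$, where the theorem gives
$1-0.01/\sqrt{n}$. This can be improved at little cost, because
(\ref{estimate}) holds for every $\sigma$ and Lemma~\ref{lem:select} applies to
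every admissible pair with positive gain. Choose $\sigma\in(0,1)$ so that the last
two terms of (\ref{estimate}) are equal. Then
\[
1-\sigma=\frac{\theta}{\theta+\sqrt{n(1-\theta)}},\qquad
\|\w(\sigma)\|\le\theta\sigma\mu\,(1-\sigma)\sqrt{\frac{n}{1-\theta}},
\]
so there is an admissible pair with gain
$\min\{1-\sigma,\sqrt{(1-\theta)/n}\}$. For $\theta=0.99$ the second number is the
smaller one, and we obtain $\mu_{k+1}\le(1-0.1/\sqrt{n})\mu_k$.

\subsection{A small test problem}\label{sec:example}

The following problem shows that the pair $(1-0.4/\sqrt{n},1)$ used in
\cite{yang13} cannot take the place of the pair in Lemma~\ref{lem:pair}. Let
$n=4$, $m=1$, $\theta=0.99$, and
\[
\A=[\,1\ \ {-4}\ \ 0\ \ 0\,],\qquad \bb=-3,\qquad
\cc=(0.16,\,1.28,\,1.28,\,1.28).
\]
The point $(\x,\y,\s)=(\e,0,\cc)$ has $\mu=1$ and
$\|\x\circ\s-\e\|^2=0.9408<\theta^2$, so it lies in $\F(\theta)$. For
$\sigma=1-0.4/\sqrt{4}=0.8$, the solution of (\ref{newton}) is
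\[
\dot{\x}=\left(-\tfrac{13}{6},-\tfrac{13}{24},\tfrac38,\tfrac38\right),\qquad
\dot{\y}=\tfrac{22}{75},\qquad
\dot{\s}=\left(-\tfrac{22}{75},\tfrac{88}{75},0,0\right).
\]
Therefore $\|\w(\sigma)\|=143\sqrt2/225>0.89$, whereas $\theta\sigma\mu=0.792$.
The full step is not admissible, and by (\ref{product}) it leaves $\F(\theta)$.

\section{Conclusions}

We have given a self-contained proof that Yang's algorithm converges in
$\mathcal{O}(\sqrt{n}\log(1/\epsilon))$ iterations for every radius
$\theta\in(0,1)$. It uses three facts: admissible steps preserve the
neighborhood, one explicit admissible step has a gain of order $1/\sqrt{n}$, and
the best candidate does at least as well, because the quartic $g$ vanishes at the
stationary points of the gain.

\end{document}
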